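# The Uncoded Capacity of the Multiuser Vector Adder Channel Saturates at 3/2 Bits per Subchannel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information the $Q$-frequency vector adder channel carries without coding, that is, when the symbols of the users must be recovered from a single output. The users are independent and may have arbitrary individual distributions. For $Q\to\infty$, at most $\gamma Q$ users and $o(Q)$ expected symbol errors, we give a variational formula for the capacity per subchannel. It equals exactly $3/2$ bits for all $\gamma\ge 3/2$, even if the number of users is unrestricted, and it is smaller for $\gamma<3/2$. In the latter range we give explicit bounds, which show that the capacity is $\gamma\log_2(2/\gamma)+O(\gamma^2)$ as $\gamma\to0$.

## I. Introduction

The B-channel of Chang and Wolf [1] has $Q$ subchannels and $S$ users. In each time slot user $i$ sends a binary vector $X_i$ of length $Q$ and weight one, and the receiver sees the real sum
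$$Y=X_1+\dots+X_S .$$
The regime $Q\to\infty$, $S=\gamma Q$ was studied for the related A-channel in [2], [3], and for the B-channel by Frolov, Rybin and Zyablov [4] (see also [5]). They showed that with joint decoding the capacity per subchannel is unbounded in $\gamma$. Since joint decoding of long codes is expensive, they also considered single-user decoding with a common input distribution. There they proved an upper bound of $\log_2e=1.442\ldots$ and, for $\gamma\ge1.3382\ldots$, a lower bound of $0.8371\ldots$

Both settings use codes that extend over many slots. But for large $Q$ one slot already has many dimensions, so it is natural to ask what can be done with no code at all. Each user is given a distribution in advance, its data symbol is the subchannel it selects, and the receiver must read the symbols from one output. If no errors are allowed, the answer is $Q-1$ bits (Remark 1). We allow a vanishing error.

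We express this uncoded capacity through a spectral radius (Theorem 1). We then show that it is exactly $3/2$ bits per subchannel when $\gamma\ge3/2$, and find its asymptotics as $\gamma\to0$ (Theorem 3). For fixed $\gamma<3/2$ we obtain close bounds but no closed form. In an optimal system the subchannels are the vertices of an almost cubic graph. The users are its edges, and each sends one bit by selecting an endpoint. This uncoded system exceeds the bound $\log_2e$, which holds for all the coded systems with single-user decoding considered in [4]. The main work is the converse, which covers all alphabets, all probabilities and any number of users.

The closest results we know concern two other problems. For cycle codes of graphs, the block error threshold on the binary symmetric channel was bounded through non-backtracking walks by Decreusefond and Zémor [6] and by Nelson and van Zwam [7]. For a matching planted in a random graph, Ding, Wu, Xu and Yang [8] proved a sharp threshold in terms of the Bhattacharyya coefficient. We borrow from these works the union bound over cycles, the second moment method for paths, and the use of many disjoint alternating paths. The converses of [6], [7] produce a single error, whereas we need linearly many. In [8] the paths are closed into cycles with fresh random edges, which a designed system does not have. We leave the paths unclosed and pay for their endpoints in entropy.

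## II. Uncoded transmission

A *system* consists of independent inputs $X=(X_1,\dots,X_S)$ with probabilities $p_{ij}=P(X_i=j)$, which the receiver knows. Here the symbol $j$ is identified with the $j$-th unit vector. Entropies are in bits. For a decoder $\hat X=\hat X(Y)$ let
$$\mathcal E=\sum_i P(\hat X_i\ne X_i)$$
be the expected number of wrong symbols. Let $C_1(Q,S,\varepsilon)$ be the supremum of $I(X;Y)=H(Y)$ over the systems with at most $S$ users that have a decoder with $\mathcal E\le\varepsilon Q$. The *relative uncoded capacity* is
$$c_1(\gamma)=\lim_{\varepsilon\to0}\ \limsup_{Q\to\infty}\ \frac{C_1(Q,\gamma Q,\varepsilon)}{Q},\qquad 0<\gamma\le\infty .$$
This error criterion is weak, which strengthens the converse. Our constructions recover all symbols at once with probability tending to one.

The *graph* of a system is bipartite, with an edge between user $i$ and subchannel $j$ when $p_{ij}>0$. For a directed path or cycle $\sigma=(j_0,i_1,j_1,\dots,i_l,j_l)$ put
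$$q(\sigma)=\prod_{s=1}^l p_{i_sj_{s-1}},\qquad \bar q(\sigma)=\prod_{s=1}^l p_{i_sj_s}.$$
Call $\sigma$ *open* if $X_{i_s}=j_{s-1}$ for all $s$. This has probability $q(\sigma)$. *Switching* an open $\sigma$ moves each user $i_s$ to $j_s$. It multiplies the probability of the input by $\bar q(\sigma)/q(\sigma)$ and moves one unit of the output from $j_0$ to $j_l$. Switching a cycle leaves the output unchanged.

**Remark 1.** If $\mathcal E=0$, the graph must therefore be a forest. The degrees $k_i$ of the users then satisfy $H(X)\le\sum_i(k_i-1)\le Q-1$. Equality holds for $Q-1$ users who each choose equiprobably between a private subchannel and a common one.

Let $B$ be the weighted non-backtracking matrix that acts on vectors indexed by the edges by
$$(Bs)_{ij}=\sum_{i'\ne i}\ \sum_{j'\ne j}\sqrt{p_{i'j}\,p_{i'j'}}\;s_{i'j'} .$$
Let $\rho$ be its spectral radius, and put $Q^*=Q\max\{1,\rho\}$.

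**Theorem 1.** *For $0<\gamma\le\infty$,*
$$c_1(\gamma)=\sup\left\{\frac{H(X)}{Q^*}\ :\ S\le\gamma Q^*\right\},\tag{1}$$
*where the supremum is over all finite systems. Every smaller rate is attained, for all large numbers of subchannels, by systems with $P(\hat X\neq X)\to0$.*

*Proof.* Denote the supremum by $\Phi$.

*Achievability.* Decode to a most probable input with the observed sum. If this fails, there is another input $x'$ with the same sum that is at least as probable as $X$. The arcs $X_i\to x_i'$, taken over the users where the inputs differ, decompose into directed cycles. These cycles are open, and one of them has $\bar q\ge q$. Hence in any system
$$P(\hat X\ne X)\le\sum_{\text{directed cycles }\sigma}\sqrt{q(\sigma)\bar q(\sigma)}.\tag{2}$$

Fix a system with $S\le\gamma Q^*$ and a number $0<\vartheta<Q/Q^*$. Take a random $n$-fold lift: make $n$ copies of each vertex, and replace each edge by an independent uniform perfect matching between the copies of its ends. The new edges inherit the probabilities $p_{ij}$. Then keep each user independently with probability $\vartheta$.

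A cycle with $l$ users projects to a closed non-backtracking walk. The sum of $\sqrt{q\bar q}$ over such walks is $\operatorname{tr}B^l=O(\rho^l)$. Suppose a walk visits each vertex $v$ exactly $a_v\le n$ times and each edge $f$ exactly $b_f$ times. The expected number of cycles above it is at most
$$\vartheta^l\,\prod_v(n)_{a_v}\Big/\prod_f(n)_{b_f},\qquad (n)_a=n(n-1)\cdots(n-a+1).$$
We have $\sum_{f\ni v}b_f=2a_v$, and $b_f\le a_v$ for $f\ni v$. Since $(n)_b^{1/b}$ decreases in $b$, it follows that $\prod_{f\ni v}(n)_{b_f}\ge(n)_{a_v}^2$. So this expected number is at most $\vartheta^l$.

Thus the cycles with more than $L$ users contribute $O((\vartheta\rho)^L)$ to (2) on average. The expected number of the other cycles is bounded by a constant depending on $L$ but not on $n$. Remove one user from each of these short cycles, and let $L\to\infty$ slowly with $n$.

We obtain systems with $nQ$ subchannels, $(\vartheta+o(1))n$ copies of each user, and $P(\hat X\ne X)\to0$. They obey the limit on the number of users, since $\vartheta S<\gamma Q$. By Fano's inequality their rate per subchannel tends to $\vartheta H(X)/Q$. Other numbers of subchannels are handled by leaving fewer than $Q$ of them unused. Now let $\vartheta\to Q/Q^*$.

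*Converse.* Take a sequence of systems with $Q\to\infty$, $S\le\gamma Q$, $\mathcal E=o(Q)$ and $H(Y)/Q\to c_1(\gamma)$. Fix $\delta>0$. Call the symbol $j$ *rare* for user $i$ if $p_{ij}\le\beta$. By Lemma 1(b) in the appendix, we can fix $\beta>0$ so that the expected number of users who send rare symbols is at most $\delta Q$ for all large $Q$.

Condition on the set $J$ of these users and on their symbols. By Markov's inequality, some value of this condition has $|J|\le3\delta Q$ and at most $3\mathcal E$ expected errors. Fix such a value. The users outside $J$, each conditioned on not sending a rare symbol, form a system $X'$ with output $Y'$. Its nonzero probabilities exceed $\beta$, and it has a decoder with $o(Q)$ expected errors.

Couple $X'$ with an unconditioned $X$ so that, for $i\notin J$, we have $X_i'=X_i$ unless $X_i$ is rare. Then $\mathbb E\|Y-Y'\|_1\le|J|+2\delta Q\le5\delta Q$. Lemma 1(a) gives
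$$H(X')\ge H(Y')\ge H(Y)-2Q\,\Gamma(5\delta),$$
where $\Gamma(t)=(t+1)\log_2(t+1)-t\log_2t$.

Discard the users for whom $X_i'$ is constant. Every remaining user has a symbol with $\beta<p_{ij}\le1/2$, so there are $O(Q)$ of them by Lemma 1(b). Each has at most $1/\beta$ symbols. Hence the graph has $O(Q)$ edges, and Fano's inequality gives $H(X'|Y')=o(Q)$.

Next, replace each subchannel of degree $d>D$ by $\lceil d/D\rceil$ subchannels of degree at most $D$, dividing its edges among them. For a large constant $D\ge1/\beta$ this adds at most $\delta Q$ subchannels. The old output is a function of the new one, so the conditional entropy is still $o(Q)$.

By Lemma 2 we can now remove at most $\delta\beta Q$ users so that $\rho\le1+\delta$. This costs at most $\delta Q$ bits of input entropy. The final system has at most $\gamma Q$ users, and its value of $Q^*$ lies between $Q$ and $(1+\delta)^2Q$. It is therefore admissible in (1), and
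$$c_1(\gamma)\le(1+\delta)^2\Phi+2\Gamma(5\delta)+\delta .$$
Let $\delta\to0$. ∎

The decoder in this proof solves a minimum-cost flow problem, so it runs in polynomial time. The function $c_1$ is nondecreasing. It is also concave, because two systems can be run on disjoint sets of subchannels.

## III. The value of the capacity

### A. Upper bound

The idea is to divide each subchannel among its users, and to show that a user with large entropy must receive a large total share.

**Theorem 2.** *For all $0<\gamma\le\infty$ we have $c_1(\gamma)\le3/2$. If $\gamma\le3/2$, then*
$$c_1(\gamma)\le\gamma\log_2k,$$
*where the real number $k\ge2$ is defined by $\dfrac1k+\dfrac1{k-1}=\gamma$.*

*Proof.* Take a system with $S\le\gamma Q^*$ and a number $\lambda>\max\{1,\rho\}$. The vector $s=\sum_{l\ge0}\lambda^{-l}B^l\mathbf 1$ is positive and satisfies $Bs\le\lambda s$. For each edge put
$$t_{ij}=\sqrt{p_{ij}}\sum_{j'\ne j}\sqrt{p_{ij'}}\,s_{ij'},\qquad 
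r_{ij}=\frac{\sqrt{p_{ij}}\,s_{ij}}{\sum_{j'}\sqrt{p_{ij'}}\,s_{ij'}} .$$
Define the share of user $i$ in subchannel $j$ as
$$\frac{t_{ij}}{t_{ij}+s_{ij}}=\psi(p_{ij},r_{ij}),\qquad \psi(p,r)=\frac{p(1-r)}{p(1-r)+r}.$$
The inequality $Bs\le\lambda s$ gives $\sum_{i'}t_{i'j}\le\lambda(t_{ij}+s_{ij})$. So the shares in one subchannel add up to at most $\lambda$, and
$$\sum_i\sum_j\psi(p_{ij},r_{ij})\le\lambda Q .$$

Apply Lemma 3 to each user and let $\lambda Q\to Q^*$. Part (a) of the lemma gives $H(X)\le\frac32Q^*$. Since $k(k-1)/(2k-1)=1/\gamma$, part (b) gives
$$\alpha H(X)\ln2\le Q^*+S\,(\alpha\ln k-1/\gamma).$$
The last bracket is nonnegative, by part (b) applied to a user with one symbol. So we may replace $S$ by $\gamma Q^*$, which yields $H(X)\le\gamma Q^*\log_2k$. Both claims now follow from (1). ∎

### B. Lower bound

By Theorem 1 it is enough to exhibit small systems with $\rho=1$. Six users suffice.

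**Statement 1.** *For every integer $l\ge1$,*
$$c_1(\gamma_l)\ge\gamma_l\left(\log_2l+\frac1l\right),\qquad\gamma_l=\frac6{3l+1}.$$

*Proof.* Take $l-1$ partitions of six users into pairs and two partitions into triples, with repetitions allowed. Give every block of every partition its own subchannel, so that $Q=3l+1$. A user selects each of its $l-1$ pair subchannels with probability $1/l$, and each of its two triple subchannels with probability $1/(2l)$. Its entropy is $\log_2l+1/l$.

If subchannel $j$ has degree $d_j$, then $(d_j-1)\,l\,p_{ij}=1$ on all its edges. Every user has $l+1$ symbols. Hence the positive vector $s_{ij}=p_{ij}^{-1/2}$ satisfies
$$(Bs)_{ij}=(d_j-1)\,l\sqrt{p_{ij}}=s_{ij}.$$
So $\rho=1$, and (1) applies. ∎

For $l=1$ each user has two equiprobable symbols and each subchannel has three users. The lifts are the cubic graphs mentioned in the introduction. The table compares the two bounds, rounded outwards.

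| $\gamma$ | $6/13$ | $3/5$ | $6/7$ | $3/2$ |
|---|---|---|---|---|
| lower bound | 1.038 | 1.150 | 1.285 | 1.5 |
| upper bound | 1.057 | 1.180 | 1.332 | 1.5 |

Together they give the main result.

**Theorem 3.** *The relative uncoded capacity satisfies*
$$c_1(\gamma)=\tfrac32\quad\text{for }\tfrac32\le\gamma\le\infty,\qquad c_1(\gamma)<\tfrac32\quad\text{for }0<\gamma<\tfrac32,$$
*and $c_1(\gamma)=\gamma\log_2(2/\gamma)+O(\gamma^2)$ as $\gamma\to0$.*

*Proof.* The equality follows from Theorem 2 and the case $l=1$ of Statement 1.

For the strict inequality we need $k(k-1)/(2k-1)>\frac23\log_2k$ when $k>2$. The two sides agree at $k=2$. The derivative of the left side exceeds $1/2$, while that of the right side is at most $1/(3\ln2)<1/2$.

Finally, $k=2/\gamma+O(1)$ and $l=2/\gamma_l-1/3$. This gives the upper estimate for all small $\gamma$, and the lower estimate at the points $\gamma_l$. Neighbouring points are $O(\gamma^2)$ apart, so linear interpolation of $\gamma\log_2(2/\gamma)$ between them has error $O(\gamma^3)$. Concavity of $c_1$ completes the proof. ∎

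**Remark 2.** By Fano's inequality, the systems constructed above satisfy $\sum_iI(X_i;Y)=H(X)-o(Q)$. Since $3/2>\log_2e$, the bound $(Q-1)\log_2e$ of [4, Theorem 2] on the sum of single-user rates does not extend to users with different distributions.

**Remark 3.** As $\gamma\to0$, giving the users disjoint sets of subchannels yields $\log_2(1/\gamma)+o(1)$ bits per user. The bounds of [4] show that long codes with joint decoding yield $\log_2(e/\gamma)+o(1)$. By Theorem 3, exactly one bit of this gain of $\log_2e$ bits is available without coding.

## IV. Conclusion

As $Q\to\infty$, one use of the vector adder channel can reliably deliver $3/2$ bits per subchannel from independent users. No choice of distributions and no number of users does better. This value is reached precisely when there are at least $3/2$ users per subchannel. For smaller loads the capacity is given by (1), and evaluating that supremum in closed form remains open.

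## Appendix

For $0<\beta<1$ put
$$R(\beta)=\sum_{i,j:\ p_{ij}\le\beta}p_{ij},\qquad \ell(\beta)=\ln(1/\beta)-1+\beta>0 .$$

**Lemma 1.**

*(a) If $Z$ is a random vector in $\mathbb Z^Q$ with $\mathbb E\|Z\|_1\le tQ$, then $H(Z)\le2Q\,\Gamma(t)$.*

*(b) There is an absolute constant $C_0$ such that every system with $\mathcal E\le Q$ satisfies $R(\beta)\le\mathcal E+C_0Q/\ell(\beta)$ for all $0<\beta<1$.*

*Proof.* (a) A nonnegative integer variable with mean $t$ has entropy at most $\Gamma(t)$, and $\Gamma$ is increasing and concave. Apply this to the positive and negative parts of the coordinates of $Z$.

(b) Let $\varepsilon_i=P(\hat X_i\ne X_i)$. Let $t_i$ be the probability of the event that $\hat X_i=X_i$ and this symbol has probability at most $\beta$. Under the product of the laws of $X_i$ and $\hat X_i$, the same event has probability at most $\beta(t_i+\varepsilon_i)$. The variational formula for relative entropy, applied to $\ln(1/\beta)$ times the indicator of the event, gives
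$$I(X_i;Y)\ln2\ge t_i\ln(1/\beta)-(1-\beta)(t_i+\varepsilon_i)\ge t_i\,\ell(\beta)-\varepsilon_i .$$
By independence, $\sum_iI(X_i;Y)\le H(Y)$. Also $\sum_it_i\ge R(\beta)-\mathcal E$. Hence
$$(R(\beta)-\mathcal E)\,\ell(\beta)\le H(Y)\ln2+\mathcal E.\tag{3}$$

Let $y^0$ be the output when every user sends a most probable symbol. Then $\mathbb E\|Y-y^0\|_1\le2R(1/2)$, so (a) gives $H(Y)\le2Q\,\Gamma(2R(1/2)/Q)$. Since $\Gamma$ grows logarithmically, (3) with $\beta=1/2$ bounds $R(1/2)/Q$ by an absolute constant. Then $H(Y)/Q$ is bounded too, and (3) gives the claim. ∎

**Lemma 2.** *Let $\beta,\delta>0$, $\lambda>1$ and $D\ge1$. There is $\eta>0$ such that the following holds for all large $N$. Suppose the graph of a system has at most $N$ vertices and degrees at most $D$, all nonzero $p_{ij}$ are at least $\beta$, and $H(X|Y)\le\eta N$. Then one can remove at most $\delta N$ users so that $\rho\le\lambda^2$.*

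*Proof.* We use a large integer $n$, chosen in Step 5. Constants $C$ depend only on $\beta,\delta,\lambda,D$, and $M$ denotes a quantity of the form $e^{C\sqrt n}$. Both may change from line to line.

*Step 1: removing short cycles.* For a set $J$ of users write $Y_J=\sum_{i\in J}X_i$. If $J_1,J_2,\dots$ are disjoint, then revealing their sums and all other inputs shows that
$$H(X|Y)\ge\sum_sH(X_{J_s}|Y_{J_s}).$$
In particular, removing users does not increase $H(X|Y)$.

If $J$ is the set of users of a cycle and $|J|\le n$, then two values of $X_J$, each of probability at least $\beta^n$, have the same sum. So $H(X_J|Y_J)\ge\beta^n$. Remove the users of a maximal family of such cycles in which no two cycles share a user. If
$$\eta\le\delta\beta^n/(2n),\tag{4}$$
this removes at most $\delta N/2$ users. The remaining graph $G$ has girth greater than $2n$.

*Step 2: a set whose removal makes $\rho$ small.* For an edge $\{v,z\}=\{i,j\}$ of $G$ put
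$$u_{vz}=\frac{\sqrt{p_{ij}}}{\lambda},\qquad A_{vz}=\frac{u_{vz}}{1-u_{vz}^2},$$
and let $A_{vz}=0$ for nonadjacent vertices. Put $d_v=1+\sum_zu_{vz}A_{vz}$. The matrix $\operatorname{diag}(d)-A$ comes from the weighted Ihara–Bass formula [9], although we do not need that formula. For every vector $g$,
$$(Ag)_v-d_vg_v=\sum_zA_{vz}(g_z-u_{vz}g_v)-g_v.\tag{5}$$

For $\tau>0$, Brouwer's theorem gives a solution of
$$g_v=\min\{1,\ \tau+(Ag)_v/d_v\}$$
with $0<g_v\le1$ for all $v$. Along some sequence $\tau\to0$, the set $F=\{v:g_v=1\}$ is constant and $g$ converges to a vector $f$. Then
$$0\le f\le1,\qquad f=1\text{ on }F,\qquad d_vf_v\le(Af)_v\ \text{ for all }v.\tag{6}$$

Fix one $g$ from this sequence and put $r(v,z)=A_{vz}(g_z-u_{vz}g_v)$ for adjacent $v,z$. This number is positive if $z\in F$. For $v\notin F$, (5) gives $g_v>\sum_zr(v,z)$. Also $r(v,z)=u_{vz}(g_z-r(z,v))$ identically. So on every directed edge of $G-F$,
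$$r(v,z)>u_{vz}\sum_{z'\ne v,\ z'\notin F}r(z,z').\tag{7}$$
All these $r(v,z)$ are positive. Otherwise (7) would produce an infinite walk along edges with $r\le0$. The function $g$ would strictly decrease along it, which is impossible in a finite graph.

Remove the users that lie in $F$ or are adjacent to $F$. There are at most $D|F|$ of them. On the remaining edges put $s_{ij}=r(i,j)/u_{ij}>0$. Two applications of (7) give $Bs\le\lambda^2s$, so $\rho\le\lambda^2$. This proves the lemma if $|F|\le\delta N/(2D)$.

From now on assume that $|F|>\delta N/(2D)$. We work with the system on $G$ and show that $H(X|Y)>\eta N$, a contradiction.

*Step 3: a random path.* By (6), the number $W=\sum_{v,z}A_{vz}f_vf_z$ satisfies $|F|\le W\le CN$. Let $\xi_0,\dots,\xi_n$ be the stationary reversible Markov chain on $\{f>0\}$ with
$$P(\xi_0=v,\ \xi_1=z)=A_{vz}f_vf_z/W.$$
Then $P(\xi_t=v)\le Cf_v/N$. By (6), the transition probability from $v$ to $z$ is at most $A_{vz}f_z/(d_vf_v)$.

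Lift the chain to the universal covering tree. For a path $\sigma$ let $u(\sigma)$ be the product of $u$ over its edges, and let $[v,z]$ be the path from $v$ to $z$ in the tree. Fix $z$ and put $\chi_v=u([v,z])$. For $v\ne z$, only the neighbour towards $z$ contributes to the sum in (5), and we get $(A\chi)_v=d_v\chi_v$. Hence $\chi/f$, evaluated along the chain, is a supermartingale until $z$ is hit. Therefore
$$P_v(\text{the lifted chain hits }z)\le u([v,z])\,f_z/f_v.\tag{8}$$

Take the path between the two ends of the lifted walk, and project it to $G$. By the girth condition the projection is a path. Discard each end vertex that is a user. Call the result $\omega$, and its law $\mu$. It has three properties.

First, *it is spread out*. Let $\sigma$ be a directed path in $G$, possibly a single vertex. If $\sigma$ is a subpath of $\omega$, then the chain visits the start of $\sigma$ at some time, and afterwards hits the end of the corresponding lift of $\sigma$. Summing (8) over that time gives
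$$\mu\{\omega\supset\sigma\}\le Cn\,u(\sigma)/N.\tag{9}$$

Second, *it is often long*. An edge of the tree that is crossed exactly once lies between the ends of the walk. Suppose a given step goes from $v\in F$ to $z$. By reversibility and (8), the past avoids $z$ and the future avoids $v$ in the tree with probability at least $(1-u_{vz}f_z)(1-u_{vz}/f_z)_+$. So each step uses an edge crossed only once with probability at least
$$\frac{1-1/\lambda}{W}\sum_{v\in F}\sum_zA_{vz}(f_z-u_{vz})_+\ \ge\ \frac{(1-1/\lambda)|F|}{W}\ \ge\ 3c .$$
Here we used (5) and (6), and the constant $c>0$ depends only on $\beta,\delta,\lambda,D$. Since the length is at most $n$, with probability at least $c$ we have $|\omega|\ge2cn-2$. This is at least $cn$ for large $n$.

Third, *it is balanced*. Put $\theta(i,j)=\ln p_{ij}=-\theta(j,i)$ and $b(v)=\mathbb E[\theta(\xi_0,\xi_1)\mid\xi_0=v]$. We use the forward and backward martingales of Lyons and Zheng [10]. The variables
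$$\Delta_t=\theta(\xi_{t-1},\xi_t)-b(\xi_{t-1}),\qquad \Delta_t'=\theta(\xi_t,\xi_{t-1})-b(\xi_t)$$
are bounded martingale differences in forward and in reversed time respectively, and
$$2\theta(\xi_{t-1},\xi_t)=\Delta_t-\Delta_t'+b(\xi_{t-1})-b(\xi_t).$$
By Doob's inequality, outside an event of probability $c/2$, the sum of $\theta$ over every time interval has modulus at most $C\sqrt n$. On a tree such a sum depends only on the endpoints. So the same bound holds for the sum of $\theta$ over every subpath $\sigma$ of $\omega$. When both ends of $\sigma$ are subchannels, this sum is $\ln(\bar q(\sigma)/q(\sigma))$, while $\sqrt{q(\sigma)\bar q(\sigma)}=\lambda^{|\sigma|}u(\sigma)$.

We have obtained a set $\Omega$ of directed paths with $\mu(\Omega)\ge c/2$. Their ends are subchannels and their lengths lie between $cn$ and $n$. Each of their subpaths $\sigma$ between two subchannels satisfies
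$$q(\sigma)\ge\lambda^{|\sigma|}u(\sigma)/M,\qquad\bar q(\sigma)\ge q(\sigma)/M.\tag{10}$$

*Step 4: many open paths.* The randomness now comes from the input $X$. For $\omega\in\Omega$ put
$$\nu(\omega)=\frac{\mu(\omega)}{q(\omega)}\,\mathbf 1\{\omega\text{ is open}\},$$
and define
$$Z=\sum_\omega\nu(\omega),\qquad Z'=\sum_{\omega\cap\omega'\ne\emptyset}\nu(\omega)\nu(\omega').$$
Then $\mathbb EZ\ge c/2$. By (9) and (10), $\nu(\omega)\le M\lambda^{-cn}/N$.

By the girth condition, two paths $\omega,\omega'$ with a common vertex intersect in a single subpath $\sigma$ of $\omega$. Extend $\sigma$ within $\omega$, by at most one edge at each end, to a path $\sigma^+$ that has the same users and whose ends are subchannels. Both paths are open with probability at most $q(\omega)q(\omega')/q(\sigma^+)$, and (10) gives $q(\sigma^+)\ge\beta u(\sigma)/M$. Applying (9) to both directions of $\sigma$, we get
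$$\mathbb EZ'\le\sum_\omega\mu(\omega)\sum_{\sigma\subset\omega}\frac{2Cn\,u(\sigma)}{N}\cdot\frac{M}{\beta u(\sigma)} .$$
Each $\omega$ has at most $(n+1)^2$ subpaths, so $\mathbb EZ'\le M/N$. Disjoint paths are open independently, so $\operatorname{Var}Z\le\mathbb EZ'$. Hence, for large $N$, with probability at least $1/2$ we have both $Z\ge c/4$ and $Z'\le4M/N$. Call such inputs *good*.

Fix a good input $x$ and consider the probability measure $\nu/Z$ on open paths. For some $M_1=e^{C\sqrt n}$ independent of $x$, its atoms are at most $M_1\lambda^{-cn}/N$, and two independent samples from it meet with probability at most $M_1/N$. Call a path *light* if it meets a sample with probability at most $2M_1/N$. Light paths have total mass at least $1/2$.

Put $m=\lfloor N/(8M_1)\rfloor$ and choose $m$ vertex-disjoint light open paths one after another. At each stage the available mass is at least $1/4$, so there are at least $N\lambda^{cn}/(4M_1)\ge m\lambda^{cn}$ choices. Dividing by $m!$, we find at least $\lambda^{cnm}$ unordered families of $m$ disjoint open paths from $\Omega$.

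*Step 5: the entropy estimate.* Switch all the paths of such a family. By (10), the new input has probability at least $M^{-m}P_X(x)$. Different families give different inputs, because the changed users and their old and new symbols determine the paths. The output $y$ of $x$ changes by an element of the set $\mathcal D$ of vectors with $m$ entries $+1$, $m$ entries $-1$ and all other entries zero. For large $N$ we have $|\mathcal D|\le(eN/m)^{2m}\le M^m$. Thus for every good $x$,
$$\frac1{|\mathcal D|}\sum_{w\in\mathcal D}P_Y(y+w)\ \ge\ \left(\frac{\lambda^{cn}}M\right)^mP_X(x)\ \ge\ 4^mP_X(x).\tag{11}$$
The last inequality holds once $n$ is large enough in terms of $\beta,\delta,\lambda,D$, and we now fix such an $n$.

For each fixed $w$ we have $\mathbb E[P_Y(Y+w)/P_Y(Y)]\le1$. So with probability at least $3/4$, the left side of (11) at $y=Y$ is at most $4P_Y(Y)$. Consequently $P_Y(Y)/P_X(X)\ge4^{m-1}$ with probability at least $1/4$. This ratio is always at least one, so for large $N$
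$$H(X|Y)=\mathbb E\log_2\frac{P_Y(Y)}{P_X(X)}\ge\frac{m-1}2>\frac N{32M_1}.$$
Any $\eta\le1/(32M_1)$ that satisfies (4) gives the contradiction. ∎

**Lemma 3.** *Let $(p_j)$ and $(r_j)$ be positive probability vectors of the same length. Let $H$ be the entropy of $(p_j)$, and let $\kappa=\sum_j\psi(p_j,r_j)$.*

*(a) We have $\kappa\ge\frac23H$.*

*(b) For every real $k\ge2$,*
$$\kappa\ge\frac{k(k-1)}{2k-1}+\alpha\,(H\ln2-\ln k),\qquad\alpha=\frac{k(2k^2-2k+1)}{(2k-1)^2}.$$

*Proof.* Let $a>0$, $0<p<1$ and $d=p+r(1-p)$. By the inequality of arithmetic and geometric means,
$$\psi(p,r)+a^2r=\frac{p/d+a^2d-(1+a^2)p}{1-p}\ \ge\ \phi_a(p):=\frac{2a\sqrt p-(1+a^2)p}{1-p}.\tag{12}$$

(a) The claim is trivial for vectors of length one. Otherwise, by (12), it suffices to find $a$ with
$$\sum_j\phi_a(p_j)-a^2\ge\tfrac23H.\tag{13}$$
We use the standard bound $h(p)\le2\sqrt{p(1-p)}$ for the binary entropy.

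Repeatedly merge the two smallest probabilities until only two remain. Let $t\le1/2$ be the geometric mean of these two, and put $a=\sqrt{1+2t}/(1+t)$. Then $a\ge2\sqrt2/3>5/6$. For the final two-point distribution, the left side of (13) equals $2t/(1+t)\ge\frac43t$, and the right side is at most $\frac43t$.

It remains to check that undoing a merge preserves (13). Suppose $z^2$ is split into $x^2+y^2$, with $x,y,z>0$. Then $z^2\le2/3$, and the right side grows by at most $\frac43xy$. Write
$$\phi_a(p)=2a\,\frac{\sqrt p}{1+\sqrt p}-(1-a)^2\frac p{1-p}.$$
Since $p/(1-p)$ is superadditive, the left side grows by at least
$$2a\left(\frac x{1+x}+\frac y{1+y}-\frac z{1+z}\right)=2a\,\frac{x+y-z+xy(2+z)}{(1+x)(1+y)(1+z)}.$$
From $z^2\le2/3$ we get $(1+x)(1+y)<5/2$ and $x+y+z<2$. The latter gives $x+y-z=2xy/(x+y+z)\ge xy$. Since $3+z\ge2(1+z)$, the growth is at least $\frac85axy\ge\frac43xy$. This proves (13).

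(b) Put $T=k(k-1)\ge2$, so that $(2k-1)^2=4T+1$ and $\alpha=k(2T+1)/(4T+1)$. Take
$$a^2=\frac{k^3}{4T+1},\qquad b=a^2+\frac T{2k-1}=\frac{k(3T+1)}{4T+1}.$$
The claim follows by summing over $j$ the inequality
$$\psi(p,r)+a^2r\ \ge\ L(p):=p\,(b-\alpha\ln(kp)),\qquad 0<p,r\le1.\tag{14}$$

To prove (14), put $z=\sqrt{kp}$. From $\ln z\ge1-1/z$ we obtain
$$L(p)\le\bar L(p):=\frac{(4T+2)z-(T+1)z^2}{4T+1}.$$
For $p<1$, expanding both sides verifies the identity
$$\phi_a(p)-\bar L(p)=\frac{z\,(z-1)^2\,\bigl(2T-(T+1)z\bigr)}{(4T+1)(k-z^2)}.$$
If $z\le4/3$, then $z^2<k$ and $z\le2T/(T+1)$. So this difference is nonnegative, and (14) follows from (12).

If $z\ge4/3$, then
$$\frac{L'(p)}{\alpha}=\frac T{2T+1}-\ln z^2<\frac12-\ln\frac{16}9<0,$$
while $\psi(p,r)$ is nondecreasing in $p$. So (14) extends from $z=4/3$ to all larger $z$. ∎
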